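# ECM AND SAGE ALWAYS CONVERGE IF AND ONLY IF THE LOG-LINEAR MODEL IS DECOMPOSABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ECM and SAGE algorithms are coordinate-wise proximal point methods with a Kullback regularization. We determine when their iterates converge in one of the problems for which ECM was designed, the fitting of a hierarchical log-linear model to partially classified counts. For any periodic schedule of steps, the iterates converge for all table sizes, data and starting points if and only if the model is decomposable. In every other model they can follow an arbitrary vector field to any prescribed accuracy, on data for which exact EM converges. For a $3\times4\times4$ table with seven observations, ECM fails to converge from almost every starting table, including the uniform one. Convergence is restored in every model if the margins are fitted to accuracy $O(k^{-\alpha})$ at iteration $k$ with $\alpha>1$. The exponent $\alpha=1$ does not suffice.

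**Keywords:** generalized proximal point algorithm, ECM, SAGE, iterative proportional fitting, decomposable model, Łojasiewicz inequality

**AMS:** 62H17, 65K05, 90C26, 37N40

## 1. Introduction

We consider the maximum likelihood problem

$$\min_{p\in\overline{\mathcal M}} f(p),\qquad f(p)=\sum_z p(z)-\sum_{S}n_S\log p(S). \tag{1.1}$$

Here $\mathcal M$ is a hierarchical log-linear model for the expected counts $p(z)$ of a contingency table, and $n_S$ individuals are known only to lie in the set of cells $S$ [15, 11]. The M-step of the EM algorithm generally has no closed form for this problem. The ECM algorithm of Meng and Rubin [20] replaces it by one sweep of iterative proportional fitting, and has become a standard method [25]. Recomputing the E-step within the sweep gives instances of SAGE [12] and AECM [21]. We ask whether the fitted tables converge.

Chrétien and Hero [7] studied the recursion

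$$x^{k+1}\in\operatorname{argmin}_y\ f(y)+\lambda_k\Psi(x^k,y)$$

for a general distance-like function $\Psi$. It contains EM, and they pointed out that SAGE and AECM are its coordinate-wise versions. Their results describe accumulation points, and give convergence of the whole sequence under local strict convexity. Accumulation points on the boundary are treated in [8, 9]. The classical analyses [29, 20] likewise need an isolation hypothesis to obtain a limit. Recent work removes such hypotheses for EM [22] and for Bregman proximal methods [6] by means of Łojasiewicz inequalities.

The known examples of nonconvergence use hand-picked ascent steps [5], a multivalued M-step [27], or a specially built objective [24, 4]. For (1.1), every step is unique and explicit. With complete data, ECM is iterative proportional fitting, which converges in every model by a theorem of Csiszár [10]. One might therefore expect convergence for incomplete data too. We prove the following.

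- For any periodic schedule, convergence holds for all table sizes, data and starting tables if and only if the model is decomposable (Theorem 3.3 and Corollary 5.5).
- In the model of no three-factor interaction, there is a small explicit data set on which ECM fails to converge from almost every start. The failure persists for all positive values of the counts (Theorem 4.4).
- In every nondecomposable model, the iterates can reproduce any continuous vector field to any accuracy, on the time scale $\log k$ (Theorem 5.4).
- Fitting the margins to accuracy $O(k^{-\alpha})$ guarantees convergence in all models exactly when $\alpha>1$ (Theorem 3.6 and Remark 3).

In the divergent examples the likelihood tends to its global maximum, and exact EM converges. The fitted table moves forever along a continuum of maximizers. To our knowledge, this difference between EM and its coordinate-wise versions has not been observed before.

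The mechanism starts from a known fact: in a nondecomposable model, a cell can be forced to zero although none of its margins vanishes [14, 13]. In our examples, proportional fitting empties such a cell at rate $1/k$. Each E-step transfers an error of this order to the other cells, and these errors are not summable.

Section 2 defines the algorithms. Section 3 contains the convergence results, Section 4 the three-way example, and Section 5 the general construction. Two auxiliary lemmas are proved in the appendix.

A *table* is a nonnegative function on the set of cells. We write $p(S)=\sum_{z\in S}p(z)$, and $p_C$ for the margin of $p$ on a set of variables $C$. We put

$$I(a,b)=\sum\Big(a\log\frac ab-a+b\Big),\qquad d(a,b)=\|\sqrt a-\sqrt b\|.$$

Recall that $I\ge d^2$ and that taking margins does not increase $d$. In estimates, $c$ and $c'$ denote positive constants which may change from line to line. A superscript $+$ denotes the next iterate.

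## 2. Coordinate-wise proximal point algorithms

ASSUMPTIONS 1. (i) There are finitely many variables, each with finitely many levels. A cell $z$ assigns a level to each variable.

(ii) $\mathcal C$ is a family of sets of variables, called *generators*, which covers all the variables. The model $\mathcal M$ consists of the positive tables of the form $p(z)=\prod_{C\in\mathcal C}\psi_C(z_C)$.

(iii) The data are nonempty sets of cells $S$ with positive integer counts $n_S$. We write $n=\sum n_S$ and let $G$ be the union of these sets.

For $p$ positive on $G$, the E-step and the fitting step are

$$E(p)(z)=p(z)\sum_{S\ni z}\frac{n_S}{p(S)},\qquad F_C(p;q)(z)=p(z)\frac{q_C(z_C)}{p_C(z_C)},$$

with $0/0=0$.

DEFINITION 2.1. *A* stage *is a nonempty finite sequence of generators. To run it from $p$, compute $q=E(p)$ and then apply $F_C(\cdot\,;q)$ for each $C$ of the sequence in turn. A* schedule *is a finite list of stages in which every generator occurs. Starting from $p^0\in\mathcal M$, the table $p^{k+1}$ is obtained by running the whole schedule from $p^k$.*

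A schedule with one stage is ECM. A schedule with one generator per stage is multicycle ECM, which is SAGE with the complete table as hidden data. Multiplying all counts by a constant multiplies $p^1,p^2,\dots$ by that constant, so we may use rational counts.

The regularization of [7] is here

$$\Psi(p,p')=\sum_S n_S\sum_{z\in S}\frac{p(z)}{p(S)}\log\frac{p(z)/p(S)}{p'(z)/p'(S)}.$$

With $q=E(p)$, direct substitution gives

$$f(p')+\Psi(p,p')-f(p)=I(q,p')-I(q,p). \tag{2.1}$$

Each fitting step thus minimizes $f+\Psi(p,\cdot)$ over one factor $\psi_C$.

Join two variables when they belong to a common generator. The class $\mathcal C$ is *decomposable* if this graph is chordal and each of its complete sets lies in a generator. We use two standard facts [17, Chapters 2–4].

(F1) If $\mathcal C$ is decomposable, its generators can be ordered so that every product of nonnegative factors $\psi_C$ satisfies $p=p_{C_1}\prod_{j\ge2}p_{C_j}/p_{B_j}$, where $B_j=C_j\cap\bigcup_{i<j}C_i$.

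(F2) For every $\mathcal C$, a table in $\overline{\mathcal M}$ is determined by its margins $p_C$, $C\in\mathcal C$.

REMARK 1. Let $G^+$ be the set of cells which, on each generator, agree with some cell of $G$. Every fitting step preserves positivity on $G^+$ and produces a table of total $n$. For $k\ge1$, the support of $p^k$ is exactly $G^+$. The iteration is a smooth map on the tables that are positive on $G$, since marginal cells not met by $G$ are set to zero and all other denominators are positive.

REMARK 2. A *$C$-class* is a maximal subset of $G^+$ on which $z_C$ is constant. Suppose that the indicators of the classes span $\mathbb R^{G^+}$. Then any table $p$ with support $G^+$ factorizes on $G^+$, with factors depending smoothly on $p$. Give the value $t$ to the factors of the marginal cells not met by $G$. This produces tables $p_t\in\mathcal M$ for $t>0$, smooth in $(p,t)$ up to $t=0$, with $p_0=p$.

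In this situation every table supported in $G$ lies in $\overline{\mathcal M}$. Exact EM is therefore the iteration $p\mapsto E(p)$, which converges [28]. The spanning condition holds in all our examples.

## 3. Convergence analysis

### 3.1. Main results

LEMMA 3.1. *Let $s_k$ be the sum of the $d$-lengths of the fitting steps leading from $p^k$ to $p^{k+1}$. Then $f(p^k)-f(p^{k+1})\ge c\,s_k^2$.*

*Proof.* If $p'=F_C(p;q)$, then

$$I(q,p)-I(q,p')=I(q_C,p_C)\ge d(q_C,p_C)^2=d(p',p)^2. \tag{3.1}$$

Sum over a stage and use (2.1) with $\Psi\ge0$. Then sum over the stages and apply the Cauchy–Schwarz inequality. □

In particular $f$ does not increase in any stage. For $k\ge1$, all stages therefore start in a compact set

$$\mathcal P=\Big\{p:\ \sum p(z)=n,\ \ p(S)\ge c_0\ \text{for all }S\Big\},\qquad c_0>0.$$

On $\mathcal P$ we have $E(p)\le c\,p$. Moreover $E$ is Lipschitz on $\mathcal P$ for the distance $d$, because $\sqrt{E(p)}$ is a smooth function of $\sqrt p$.

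LEMMA 3.2. *For $k\ge1$ and $C\in\mathcal C$, we have $d(E(p^k)_C,p^k_C)\le c\,s_k$.*

*Proof.* Let $p''$ be the result of a step with generator $C$ in this iteration, and let $p'$ be the start of its stage. Then $p''_C=E(p')_C$. The distance in question is thus at most $d(E(p^k),E(p'))+d(p'',p^k)\le c\,s_k$. □

The next proof is the Łojasiewicz argument of [1], carried out in the square-root coordinates familiar from population genetics [2].

THEOREM 3.3. *Suppose that $p^k=\prod_C\psi^k_C$ with nonnegative factors bounded above uniformly in $k$. Then $\sum_k d(p^k,p^{k+1})<\infty$, and $p^k$ converges to a table $p^*$ with $E(p^*)_C=p^*_C$ for all $C$. The hypothesis always holds if $\mathcal C$ is decomposable.*

*Proof.* Write $\psi_C=t_C^2$ and $\tilde f(t)=f(\prod_C t_C^2)$. The points $t^k=\sqrt{\psi^k}$ lie in a compact set near which $\tilde f$ is analytic.

The derivative of $\tilde f$ with respect to $t_C(z_C)$ is $2(p_C-E(p)_C)/t_C$ evaluated at $z_C$, or zero if $t_C(z_C)=0$. Since the factors are bounded, $\sqrt{p_C}+\sqrt{E(p)_C}\le c\,t_C$. Lemma 3.2 now gives $\|\nabla\tilde f(t^k)\|\le c\,s_k$.

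Let $r_k=f(p^k)-\lim_j f(p^j)$. If some $r_k$ vanishes, the sequence is eventually constant by Lemma 3.1. Otherwise, Łojasiewicz's gradient inequality [18] and compactness give $\vartheta\in(0,1)$ such that $r_k^\vartheta\le c\|\nabla\tilde f(t^k)\|\le c's_k$ for large $k$. Hence

$$r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\ge(1-\vartheta)r_k^{-\vartheta}(r_k-r_{k+1})\ge c\,s_k.$$

Thus $\sum s_k<\infty$, and Lemma 3.2 gives the equations at the limit. The last assertion follows from (F1). □

### 3.2. Approximate iterations

For arbitrary $\mathcal C$, we now let the number of sweeps vary.

DEFINITION 3.4. *An* approximate EM sequence *with tolerances $\eta_k$ is a sequence $p^k\in\overline{\mathcal M}$ of tables of total $n$, positive on $G$, such that $q^k=E(p^k)$ satisfies*

$$I(q^k,p^{k+1})\le I(q^k,p^k),\qquad \max_C\|p^{k+1}_C-q^k_C\|\le\eta_k.$$

By (3.1), the step lengths in repeated sweeps tend to zero, so any positive tolerance is reached after finitely many sweeps.

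Let $L(p)=\prod_S p(S)^{n_S}$. The following lemma uses an extremal curve, as in Kurdyka's proof of the gradient inequality [16].

LEMMA 3.5. *Fix $\bar L>0$ and a rational $\gamma>0$. There are $c>0$ and $\vartheta\in[\frac12,1)$ such that, for all small $r>0$,*

$$d(q,E(p))\ge c\,r^\vartheta$$

*whenever $p\in\overline{\mathcal M}$ and $q$ are tables of total $n$ with $L(p)=\bar L-r$ and $\max_C\|p_C-q_C\|\le r^{1+\gamma}$.*

*Proof.* The admissible pairs form a semialgebraic family of compact sets indexed by $r$. These sets are either empty for all small $r$ or nonempty for all small $r$. In the second case, choose semialgebraically a pair $(p(r),q(r))$ minimizing $\delta=d(q,E(p))$ [3].

For small $r$, the support of $p(r)$ is constant and its entries have convergent Puiseux expansions. On this support, $\xi=\frac{d}{dr}\log p$ therefore satisfies

$$|\xi|=O(1/r),\qquad \sqrt p\,|\xi|=2\Big|\frac{d}{dr}\sqrt p\Big|=O(r^{-\vartheta})$$

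for some $\vartheta\in[\frac12,1)$.

On the support, $\log p$ belongs to the linear space of sums of functions of the $z_C$, because this space is closed. Hence $\xi=\sum_C\xi_C(z_C)$ with $\xi_C=O(1/r)$. We use this formula to extend $\xi$ to all cells. Differentiating $\log L$ and the total gives

$$\frac1{\bar L-r}=\sum_z(p-E(p))\,\xi=\sum_C\langle p_C-q_C,\xi_C\rangle+\sum_z(q-E(p))\,\xi.$$

The first term on the right is $O(r^\gamma)$. Since $|q-E(p)|\le\delta(c\sqrt p+\delta)$, the second is $O(\delta r^{-\vartheta}+\delta^2/r)$. The left side is bounded away from zero, so $\delta\ge c\,r^\vartheta$. □

THEOREM 3.6. *For every $\mathcal C$, an approximate EM sequence with $\eta_k=O(k^{-\alpha})$, $\alpha>1$, converges to a table $p^*$ with $E(p^*)_C=p^*_C$ for all $C$.*

*Proof.* By (2.1) and the log-sum inequality,

$$f(p^k)-f(p^{k+1})\ge\Psi(p^k,p^{k+1})\ge I(q^k,q^{k+1}).$$

Thus $L(p^k)$ increases to some $\bar L>0$, and $r_k=\bar L-L(p^k)$ satisfies

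$$r_k-r_{k+1}\ge c\,d(q^k,q^{k+1})^2. \tag{3.2}$$

Choose a rational $\gamma>0$ with $\alpha>1+\gamma$, and let $\vartheta$ be given by Lemma 3.5. Choose $a$ with $1<a\le\alpha/(1+\gamma)$ and $2\vartheta a<a+1$. Apply the lemma to $(p^{k+1},q^k)$. For large $k$, we get

$$r_{k+1}\le c'(k+1)^{-a}\qquad\text{or}\qquad r_{k+1}+c\,r_{k+1}^{2\vartheta}\le r_k.$$

For large $k$ we also have $c(k+1)^{-2\vartheta a}\ge k^{-a}-(k+1)^{-a}$. Induction then gives $r_k\le Bk^{-a}$ for a sufficiently large $B\ge1$.

By (3.2) and Cauchy–Schwarz, the sum of $d(q^k,q^{k+1})$ over $2^j\le k<2^{j+1}$ is $O(2^{j(1-a)/2})$. So $q^k$ converges to some $q^*$. Every accumulation point of $p^k$ has the margins of $q^*$, and (F2) completes the proof. □

## 4. Divergence in a three-way table

### 4.1. The data and the recursion

The cells are $\{0,1,2\}\times\mathbb Z_4\times\mathbb Z_4$. We run ECM with the generators $\{1,3\},\{2,3\},\{1,2\}$, in this order. For $i\in\mathbb Z_4$, let

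$$a_i=(x_i,i,i-1),\qquad c_i=(0,i,i),\qquad e_i=(0,i,i-1),$$

where $x_i=1$ for even $i$ and $x_i=2$ for odd $i$. The data consist of six disjoint sets with positive counts:

| Set | $\{a_i\}$, $i\in\mathbb Z_4$ | $\{c_0,c_2\}$ | $\{c_1,c_3\}$ |
|---|---|---|---|
| Count | $\alpha_i$ | $m_0=m_2$ | $m_1=m_3$ |

A cell $(x,y,z)$ of $G^+$ has $z\in\{y,y-1\}$. If $x\ne0$, it also has $x=x_y$, and $y,z$ have opposite parities. So $G^+$ consists of the twelve cells $a_i,c_i,e_i$.

For the three successive generators, the classes with more than one cell are

$$\{c_{i-1},e_i\},\qquad\{a_i,e_i\},\qquad\{c_i,e_i\}.$$

Remark 2 applies, and exact EM stops after one iteration. Under ECM, the cell $c_{i-1}$ controls a loss of mass from $c_i$. This creates a cyclic competition resembling that of May and Leonard [19].

We often omit the index $k$ and write

$$q_i=E(p)(c_i),\quad T_i=\frac1{p(e_i)},\quad R_i=\frac{p(c_i)}{p(e_i)},\quad \lambda_i=\frac{q_i}{p(c_i)},\quad h_i=\frac{q_i}{\alpha_i}+\frac{q_i}{q_{i-1}}.$$

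Let $u=\log(q_0/q_2)$ and $w=\log(q_1/q_3)$. For $k\ge1$, the four cells $c_i,e_i,c_{i+2},e_{i+2}$ have total $m_i$. Therefore

$$\lambda_i=\lambda_{i+2}=\Big(1-\frac{p(e_i)+p(e_{i+2})}{m_i}\Big)^{-1}=1+\frac1{m_i}\Big(\frac{q_i}{R_i}+\frac{q_{i+2}}{R_{i+2}}\Big). \tag{4.1}$$

LEMMA 4.1. *For $k\ge1$,*

$$T_i^+=\frac{T_i}{\lambda_{i-1}}+\frac1{q_{i-1}}+\frac1{\alpha_i}+\frac1{q_i},\qquad R_i^+=\frac{\lambda_i}{\lambda_{i-1}}R_i+h_i. \tag{4.2}$$

*For $k\ge0$,*

$$q_i^+=\frac{\lambda_i^+q_i}{1+1/R_i^+},\qquad u^+-u=\log\frac{1+1/R_2^+}{1+1/R_0^+},\qquad w^+-w=\log\frac{1+1/R_3^+}{1+1/R_1^+}. \tag{4.3}$$

*Moreover, $p^k(e_i)=O(1/k)$ and $f(p^k)-\min f=O(1/k)$.*

*Proof.* The first step changes $T_i$ into $T_i/\lambda_{i-1}+1/q_{i-1}$ and gives $a_i$ the mass $\alpha_i$. The second adds $1/\alpha_i$ to this reciprocal and gives $c_i$ the mass $q_i$. The third adds $1/q_i$. It preserves the ratio of the masses of $c_i$ and $e_i$, and makes their sum $q_i$. This proves (4.2) and (4.3).

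For $k\ge1$, the gap $r_k=f(p^k)-\min f=m_0\log\lambda_0+m_1\log\lambda_1$ is comparable to $\sum_i p^k(e_i)$. The third step changes the mass of $\{c_i,e_i\}$ by at least $p^{k+1}(e_i)$. By (3.1), $r_k-r_{k+1}\ge c\,r_{k+1}^2$, and so $r_k=O(1/k)$. □

### 4.2. The only possible limit

We have $\log(h_0/h_2)=u-\phi(w)$ and $\log(h_1/h_3)=w-\chi(u)$, where

$$\phi(w)=\log\frac{m_1/\alpha_2+1+e^{-w}}{m_1/\alpha_0+1+e^{w}},\qquad \chi(u)=\log\frac{m_0/\alpha_3+1+e^{u}}{m_0/\alpha_1+1+e^{-u}}.$$

Differentiation gives

$$-1<\phi'<0<\chi'<1. \tag{4.4}$$

Hence there is exactly one point $(u^*,w^*)$ at which $h_0=h_2$ and $h_1=h_3$.

LEMMA 4.2. *If $p^k$ converges, then $(u^k,w^k)\to(u^*,w^*)$. In that case $R_i^k/k$ tends to a positive limit $\rho_i^*=\rho_{i+2}^*$ which does not depend on $p^0$.*

*Proof.* Let $\bar q_i=\lim q_i$. At least one even and one odd index have $\bar q_i>0$. After rotating the indices, we may assume $\bar q_0,\bar q_1>0$. Then (4.2) gives $T_1=O(k)$ and $R_1=O(k)$. It also gives

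$$\frac{R_3^+}{R_1^+}=(1-\omega)\frac{R_3}{R_1}+\omega\frac{h_3}{h_1},\qquad \omega=\frac{h_1}{R_1^+}\ge\frac ck.$$

So if $h_3/h_1\to l\in[0,\infty]$, then $R_3/R_1\to l$. By (4.3), $l>1$ implies $w^+-w\le-c/k$ eventually, and $l<1$ implies $w^+-w\ge c/k$ eventually. Consequently

$$l\le1,\qquad\text{and}\qquad l=1\ \text{ if }\ \bar q_3>0. \tag{4.5}$$

*First case: $\bar q_2=\bar q_3=0$.* All $\lambda_i$ are $1+O(1/k)$. For $i=0,2,3$, we have $1/q_{i-1}+1/q_i\to\infty$, so (4.2) gives $T_i/k\to\infty$. By (4.1),

$$\lambda_0=1+o(1/k),\qquad \lambda_1\ge1+c/k.$$

It follows that $R_3\to\infty$, and hence $\liminf q_3^+/q_3\ge1$.

It also follows that $R_2^+\le R_2+O(q_2)$ eventually, so $R_2=o(k)$. By (4.3), $q_2$ then decays faster than every power of $k$. Thus $R_2$ is bounded, and (4.3) shows that $q_2$ decays at least geometrically. We obtain $h_3\ge q_3/q_2\to\infty$, contradicting (4.5).

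*Second case: at least three $\bar q_i$ are positive.* Rotate the indices so that these include $\bar q_3,\bar q_0,\bar q_1$. By (4.5), $h_3/h_1\to1$, which forces $\bar q_2>0$. By symmetry $h_2/h_0\to1$. This proves the first assertion.

Now every $R_i$ is of exact order $k$, and $R_{i+2}/R_i\to1$. Put $\varrho=R_0/R_1$ and $h_i^*=\lim h_i$. From (4.1) and (4.2),

$$R_0^+-R_0=1+h_0^*-\varrho+o(1),\qquad R_1^+-R_1=1+h_1^*-1/\varrho+o(1).$$

Therefore $R_1^+(\varrho^+-\varrho)=2+h_0^*-(2+h_1^*)\varrho+o(1)$, and $\varrho\to(2+h_0^*)/(2+h_1^*)$. The increments of $R_0$ and $R_1$ thus have positive limits independent of $p^0$. □

### 4.3. Nonconvergence

We need a standard form of avoidance of unstable equilibria; compare [23]. A proof is given in Section 7.

LEMMA 4.3. *Let $\zeta^{k+1}=\zeta^k+k^{-1}\Phi(\zeta^k,k^{-1})$, with $\Phi$ of class $C^1$ near $(\zeta^*,0)$. Suppose that $J=\partial_\zeta\Phi(\zeta^*,0)$ has no eigenvalue on the imaginary axis and at least one in the right half-plane. Then there is a closed ball $U$ about $\zeta^*$ such that, for each large $k$, the values of $\zeta^k$ whose orbit stays in $U$ form a null set.*

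THEOREM 4.4. *For all positive counts, the ECM sequence fails to converge for almost every $p^0\in\mathcal M$. For $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(1,1,1,2)$ and $m_0=m_1=1$, it also fails to converge from the uniform table.*

*Proof. First part.* Let $\rho_i=R_i/k$. By (4.1)–(4.3), $\zeta=(u,w,\rho_0,\dots,\rho_3)$ obeys a recursion of the form in Lemma 4.3. The vector field $\Phi(\cdot,0)$ is

$$u'=\frac1{\rho_2}-\frac1{\rho_0},\qquad w'=\frac1{\rho_3}-\frac1{\rho_1},\qquad \rho_i'=(\Lambda_i-\Lambda_{i-1}-1)\rho_i+h_i,$$

where $\Lambda_i=(q_i/\rho_i+q_{i+2}/\rho_{i+2})/m_i$. Let $\zeta^*$ be the point given by Lemma 4.2.

The plane $u=u^*$, $w=w^*$, $\rho_0=\rho_2$, $\rho_1=\rho_3$ is invariant. On it, with $\varrho=\rho_0/\rho_1$,

$$\varrho'=\frac{2+h_0^*-(2+h_1^*)\varrho}{\rho_1},\qquad \rho_1'=1+h_1^*-\frac1\varrho-\rho_1.$$

This gives two negative eigenvalues at $\zeta^*$.

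Linearize in the transverse variables $u,w,\rho_0-\rho_2,\rho_1-\rho_3$. The other four eigenvalues solve

$$(s^2+\gamma_0s-\kappa_0)(s^2+\gamma_1s-\kappa_1)=\kappa_0\kappa_1\,\phi'(w^*)\chi'(u^*),$$

where $\gamma_i=h_i^*/\rho_i^*$ and $\kappa_i=h_i^*/(\rho_i^*)^2>0$. On the imaginary axis the left side has modulus at least $\kappa_0\kappa_1$. By (4.4), no root meets this axis when the right side is scaled down to zero. Hence two roots lie in each open half-plane, and Lemma 4.3 applies.

It remains to pull the null sets back to $\mathcal M$. If an analytic map on a connected manifold is a submersion somewhere, its critical set is null, and so preimages of null sets are null.

The map $(u,w,R)\mapsto(u^+,w^+,R^+)$ on $\mathbb R^2\times(0,\infty)^4$ is such a map, because in the variables $\zeta$ it is $C^1$-close to the identity near $\zeta^*$ for large $k$. So is $p^0\mapsto(u^1,w^1,R^1)$. Indeed, by (4.1) each $(u,w,R)$ comes from a table $p$ with support $G^+$, and we may restrict the map to the tables $p_t$ of Remark 2 with $t$ small. By Lemma 4.2, the convergent starts lie in a countable union of null sets.

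*Second part.* Let $\mu_k=\max(|u^k-u^*|,|w^k-w^*|)$. We claim that $\mu_k>\mu_{k-1}$ implies $\mu_{k+1}>\mu_k$.

Suppose that $\mu_k=u^k-u^*$; the other three cases are identical. Then $u^k>u^{k-1}$, so $R_0^k>R_2^k$ by (4.3). By (4.4),

$$\log(h_0^k/h_2^k)=\mu_k-\big(\phi(w^k)-\phi(w^*)\big)>0.$$

In (4.2), $R_0$ and $R_2$ have the same multiplier. Hence $R_0^{k+1}>R_2^{k+1}$ and $u^{k+1}>u^k$, which proves the claim.

For the stated counts, $\phi(0)=0$ and $\chi(0)=\log\frac56<0$. Thus $w^*<0$ and $|u^*|<|w^*|$. The uniform table gives $q_i^0=\frac12$, so $\mu_0=|w^*|$. After the first two fitting steps, the masses of $c_i$ and $e_i$ are

$$\frac1{2(1+2\alpha_{i+1})}\qquad\text{and}\qquad\frac{\alpha_i}{1+2\alpha_i}.$$

The third step preserves their ratio, so $R^1=(\frac12,\frac12,\frac3{10},\frac5{12})$. Since $R_1^1>R_3^1$, we have $w^1>0$ and $\mu_1>\mu_0$. The sequence $\mu_k$ therefore increases forever, and Lemma 4.2 excludes convergence. □

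REMARK 3. In this example $\|p^{k+1}-E(p^k)\|=O(1/k)$ by Lemma 4.1. So $(p^k)_{k\ge1}$ is an approximate EM sequence with $\eta_k=O(1/k)$, and Theorem 3.6 is false for $\alpha=1$.

## 5. Nondecomposable models

Throughout this section, we fix a nondecomposable class $\mathcal C$ and a schedule.

### 5.1. Description of the construction

There is a set $W$ of $m\ge3$ variables which is either a chordless cycle of length at least four, or a minimal complete set contained in no generator. Let $D_1,\dots,D_m$ be the maximal sets among the $C\cap W$. They are the edges of the cycle in the first case, and the $(m-1)$-subsets of $W$ in the second. All cells used below have the same fixed levels outside $W$.

The set $G$ will contain two kinds of cells.

- A *plain cell* takes one private label on all variables of $W$.
- A *pump*, indexed by $j$, consists of $m$ cells $z_{j,1},\dots,z_{j,m}$. The cell $z_{j,s}$ takes the label $(j,0)$ on $D_s$ and the label $(j,s)$ on $W\setminus D_s$.

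Let $e_j\notin G$ be the cell with label $(j,0)$ on all of $W$.

LEMMA 5.1. *We have $G^+=G\cup\{e_j\}_j$. If $C\cap W\ne\emptyset$, put $A=\{s: C\cap W\subset D_s\}$. The $C$-classes are the sets $\{e_j\}\cup\{z_{j,s}:s\in A\}$, and singletons. Each set $A=\{s\}$ occurs for some generator, and Remark 2 applies.*

*Proof.* The sets $D_s$ overlap in a connected way. So a cell $z\in G^+$ is plain or uses the labels of a single pump $j$. If $z\ne e_j$, it has a label $(j,s)$ with $s\ne0$ at some variable $v\notin D_s$. It then agrees with $z_{j,s}$ on every $D_t$ containing $v$.

When the $D_t$ are the $(m-1)$-subsets, those containing $v$ cover $W$. For a cycle, the agreement propagates along the path $W\setminus D_s$, whose incident edges cover $W$. Thus $z=z_{j,s}$.

The description of the classes follows from the labels. Every cell of $G$ is alone in some class, and every $e_j$ has a class consisting of itself and one cell of $G$. Hence the indicators of the classes span $\mathbb R^{G^+}$. □

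A generator disjoint from $W$ has no effect on tables of total $n$ supported in $G^+$. We delete these generators from the schedule, together with any stages that become empty. Let $r$ be the number of remaining stages.

The linearization of the algorithm on one pump will be the following recursion. Fix weights $\pi\in(0,\infty)^m$, a number $\epsilon$ and a vector $g\in\mathbb R^m$. Start each stage from $x=g$. A step with set $A$ computes

$$\Delta=\frac{\sum_{s\in A}\pi_sx_s-\epsilon}{\sum_{s\in A}\pi_s},\qquad x_s\leftarrow\begin{cases}x_s-\Delta,&s\in A,\\0,&s\notin A.\end{cases} \tag{5.1}$$

Write the final value in stage $i$ as $\Pi_ig+\epsilon\Gamma_i$. Put $\mathcal A=\sum_i(\mathrm{Id}-\Pi_i)$ and $\Gamma=\sum_i\Gamma_i$.

For the inner product $\langle x,x'\rangle_\pi=\sum\pi_sx_sx'_s$, each $\Pi_i$ is a product of orthogonal projections. It vanishes if the stage contains a step with $|A|=1$. Therefore

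$$\langle\mathcal Ag,g\rangle_\pi\ge\|g\|_\pi^2, \tag{5.2}$$

and we can define $\gamma=\mathcal A^{-1}\Gamma$.

LEMMA 5.2. *We have $\sum_s\pi_s\gamma_s=1$. After renumbering the $D_s$, there are constants $\nu\in[0,1)$ and $a>0$ with the following property. If $\pi=(b,c,\dots,c)$ and $b/c\to0$, then $b\gamma_1\to\nu$. Moreover, for $g=\epsilon\gamma$, the sum of the numbers $\Delta$ over the schedule is $-(a+o(1))\,\epsilon/b$.*

*Proof.* After any step, $\langle x,1\rangle_\pi=\epsilon$. Taking the inner product of $\mathcal A\gamma=\Gamma$ with $1$ gives the first assertion.

Choose a stage containing a step with $|A|=1$. Number the indices so that the last such step of this stage has $A\ne\{1\}$. By homogeneity we may take $c=1$ and $\epsilon=b$. The coefficients of (5.1) then extend continuously to $b=0$. At $b=0$, we have $\Delta=x_1-1$ if $A=\{1\}$. Otherwise $\Delta$ is the mean of $x$ on $A\setminus\{1\}$.

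At $b=0$, the coordinates $s\ge2$ evolve by orthogonal projections, independently of $x_1$ and without a source term. The argument for (5.2) shows that the equation $\mathcal Ag=\epsilon\Gamma$ forces these coordinates to vanish. There are then three kinds of steps:

- type P, with $A=\{1\}$, which sets $x_1=1$;
- type Q, with $1\notin A$, which sets $x_1=0$;
- the remaining steps, which do nothing and which we ignore.

Let $N_0$ be the number of stages containing a P or a Q. Let $N_1$ be the number of stages ending in P, and $N_2$ the number beginning with P. Our numbering ensures $N_1<N_0$.

The remaining equation is $N_0g_1=N_1$. The limiting linear system is thus block triangular and invertible, so its solution is continuous at $b=0$. This gives $\nu=N_1/N_0$.

Let $N_3\ge\max(1,N_2)$ be the total number of maximal runs of P within the stages. A run contributes $\nu-1$ to $\sum\Delta$ if it begins a stage, and $-1$ otherwise. Hence $a=N_3-\nu N_2>0$. □

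Let $Y=[-1,1]^\ell$. For affine functions $b,c$ that are positive on $Y$, define the vector field

$$X_{b,c}=\nu\nabla b+(1-\nu)\,b\,\frac{\nabla c}{c}.$$

LEMMA 5.3. *Finite sums of the fields $X_{b,c}$, where $b$ and $c$ have rational coefficients, are dense in $C(Y,\mathbb R^\ell)$.*

The proof is in Section 7.

### 5.2. Main results

The next theorem is in the spirit of Smale's realization of arbitrary dynamics by competing species [26]. It says that the algorithm can act as an Euler scheme, with nonsummable steps, for any differential equation.

THEOREM 5.4. *Let $X:Y\to\mathbb R^\ell$ be continuous and let $\eta>0$. There are level sets, data, a linear map $y$ from tables to $\mathbb R^\ell$, and a constant $\kappa_0>0$ with the following property.*

*For every $\bar y\in\operatorname{int}Y$ and every sufficiently large $k_0$, there is a nonempty open set of starting tables in $\mathcal M$ for which $y^k=y(p^k)$ satisfies $y^1\in Y$, $\|y^1-\bar y\|\le\eta$ and*

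$$\Big\|y^{k+1}-y^k-\frac{\kappa_0}{k+k_0}X(y^k)\Big\|\le\eta\,\frac{\kappa_0}{k+k_0} \tag{5.3}$$

*as long as $y^1,\dots,y^k\in Y$. For these $k$, we also have $f(p^k)-\min f=O(1/k)$. Exact EM converges on the same data.*

*Proof. First part: the data.* By Lemma 5.3, choose finitely many pairs $(b_j,c_j)$ such that

$$\Big\|X+\sum_jX_{b_j,c_j}\Big\|<\eta/2\quad\text{on }Y. \tag{5.4}$$

Four more parameters will be fixed in this order: a small rational $\beta>0$, a large integer $M$, a large integer $N$, and a small rational $\tau>0$.

We define $G$ together with a table $\pi(y)$ on $G$, affine in $y$ and positive for $y\in Y$.

- There is one pump for each $j$, with $\pi(z_{j,1})=\beta b_j(y)$ and $\pi(z_{j,s})=c_j(y)$ for $s\ge2$.
- One plain cell has mass equal to a large integer minus the total mass of the pumps.
- For each $i\le\ell$, there are $N$ plain cells of mass $1+y_i/M$ and $N$ of mass $1-y_i/M$. We call these *coordinate cells*.

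We require that all the numbers $M\partial_i\pi(z)$ be integers of absolute value at most $N$.

Call $S\subset G$ *balanced* if $\pi(y)(S)$ does not depend on $y$. The set $G$ is balanced, so the nonempty proper balanced sets come in complementary pairs, say $h$ pairs. The data are

$$n_G=(1-\tau)\pi(G),\qquad n_S=\tau\pi(S)/h\quad\text{for these }2h\text{ sets}.$$

Then $E(\pi(y))=\pi(y)$. The gradient of the convex function $f$ at $\pi(y)$ is zero on $G$ and one elsewhere, so every $\pi(y)$ is a global minimizer. Exact EM converges by Remark 2.

Suppose that $v\in\mathbb R^G$ sums to zero on every balanced set. Pairs of opposite coordinate cells show that $v(z)=\nabla\pi(z)\cdot y'$ on the coordinate cells, for some $y'\in\mathbb R^\ell$. Any other cell can be completed to a balanced set by coordinate cells. Hence

$$v=\nabla\pi\cdot y'\quad\text{on all of }G. \tag{5.5}$$

Define $y_i(p)$ as $M/2$ times the difference between the entries of $p$ at a fixed cell of mass $1+y_i/M$ and a fixed cell of mass $1-y_i/M$. A table supported in $G^+$ then has coordinates

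$$y=y(p),\qquad \sigma=p|_G-\pi(y),\qquad \epsilon_j=p(e_j).$$

Here $\sigma$ lies in the kernel of the map $y$. By (5.5), the formula $|\sigma|_*^2=\sum_S n_S(\sigma(S)/\pi(S))^2$ defines a norm on this kernel, independent of $y$. We write $|\epsilon|=\sum_j\epsilon_j$.

*Second part: elimination of $\sigma$.* The iteration is analytic near the set $\{y\in Y,\ \sigma=0,\ \epsilon=0\}$ and fixes each of its points. Each ratio $\epsilon_j^+/\epsilon_j$ is also analytic, and equals $1$ on this set.

Linearize at $\pi=\pi(y)$, writing $p|_G=\pi(1+u)$. Let $\bar u_S$ be the $\pi$-weighted mean of $u$ on $S$. To first order, the E-step gives $q=\pi(1+u+g)$, where

$$g=-Hu,\qquad Hu=(1-\tau)\bar u_G+\frac\tau h\sum_{S\ne G}\bar u_S1_S.$$

The operator $H$ is a convex combination of orthogonal projections. So $0\preceq H\preceq\mathrm{Id}$. Also $H1=1$ and $\langle Hu,u\rangle_\pi=|\sigma|_*^2$.

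During a stage, $x=(q-p)/\pi$ starts at $g$. By Lemma 5.1, to first order it follows (5.1) on each pump and is set to zero on the plain cells. The number $\Delta$ for pump $j$ is the increment of $\log\epsilon_j$.

Extend $\Pi_i$, $\Gamma_i$, $\mathcal A$ and $\Gamma$ block by block, so that $\mathcal A=r\,\mathrm{Id}$ on the plain cells. Stage $i$ changes $u$ by $g-\Pi_ig-\Gamma_i\epsilon$. When $\epsilon=0$, it changes $\langle Hu,u\rangle_\pi$ by at most

$$-2\langle g,g-\Pi_ig\rangle_\pi+\|g-\Pi_ig\|_\pi^2=\|\Pi_ig\|_\pi^2-\|g\|_\pi^2\le0.$$

If no stage gives a strict decrease, then $\Pi_ig=g$ in each stage, so $u$ does not move. A stage with $\Pi_i=0$ then forces $g=0$, that is, $\sigma=0$. By compactness,

$$\sigma^+=P(y)\sigma+Q(y)\epsilon+O(|\sigma|_*^2+|\epsilon|^2),\qquad \sup_Y\|P(y)\|_*<1.$$

Put $\Sigma=(\mathrm{Id}-P)^{-1}Q$ and $\tilde\sigma=\sigma-\Sigma(y)\epsilon$. The increments of $y$ and $\log\epsilon_j$ are $O(|\sigma|_*+|\epsilon|)$, so

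$$\tilde\sigma^+=P(y)\tilde\sigma+O(|\sigma|_*^2+|\epsilon|^2).$$

For small $\epsilon$ and $y\in Y$, the inequality

$$|\tilde\sigma|_*<|\epsilon|^{3/2} \tag{5.6}$$

is therefore preserved. Under (5.6), the increments of $y$ and $\log\epsilon_j$ agree up to $O(|\epsilon|^{3/2})$ with those of the linearized iteration at $\sigma=\Sigma(y)\epsilon$.

*Third part: the increments.* Consider this linearized iteration. Let $\dot y$ be its increment of $y$, and let $g$ denote the value of $-Hu$ in its first stage. Since $\sigma$ returns to its initial value, the total change of $u$ is $t=\nabla\pi\cdot\dot y/\pi\in\ker H$. Since $g$ lies in the range of $H$,

$$\sum_{z\in G}g(z)\nabla\pi(z)=0. \tag{5.7}$$

After each stage, $\langle u,1\rangle_\pi=-|\epsilon|$. The same holds initially, because $\langle t,1\rangle_\pi=0$. So $\bar u_G$ is the same at all E-steps. The values of $-Hu$ at these steps thus differ from $g$ by $O(\tau(\|g\|_\pi+|\epsilon|))$, with constants independent of $\tau$ and $y$. Hence

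$$t=\mathcal Ag-\Gamma\epsilon+O\big(\tau(\|g\|_\pi+|\epsilon|)\big).$$

Take the inner product with $g$ and use (5.2) and (5.7). For small $\tau$ this gives $\|g\|_\pi=O(|\epsilon|)$, and then

$$g=\mathcal A^{-1}(\Gamma\epsilon+t)+O(\tau|\epsilon|). \tag{5.8}$$

Insert (5.8) in (5.7), and put $\kappa=rM^2/(2N)$. The term $\mathcal A^{-1}t$ contributes

$$\frac{\dot y_i}{\kappa(1-y_i^2/M^2)}$$

to the $i$-th component through the coordinate cells. Through the other cells it contributes $O(\|\dot y\|)$, with a constant independent of $M$, $N$ and $\tau$. By Lemma 5.2, the term $\mathcal A^{-1}\Gamma\epsilon$ contributes

$$\sum_j\epsilon_j\big(\nu_j\nabla\log b_j+(1-\nu_j)\nabla\log c_j\big),$$

where $\nu_j\to\nu$ uniformly on $Y$ as $\beta\to0$.

From now on, $o(1)$ denotes a quantity made uniformly small by taking successively $\beta$ small, $M$ large, $N$ large, $\tau$ small and $|\epsilon|$ small. In particular $\kappa=o(1)$. Solving (5.7) for $\dot y$, we find that the true iteration satisfies, under (5.6),

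$$y^+-y=-\kappa\Big(\sum_j\frac{\epsilon_j}{b_j(y)}X_{b_j,c_j}(y)+o(1)|\epsilon|\Big). \tag{5.9}$$

By (5.8), the restriction of $-Hu$ to pump $j$ is, at every E-step, $\epsilon_j\gamma+O(\kappa|\epsilon|)+O(\tau|\epsilon|)$. The first constant here is independent of $M$, $N$ and $\tau$, and the second is independent of $\tau$. Lemma 5.2 therefore gives

$$\log\frac{\epsilon_j^+}{\epsilon_j}=-(a+o(1))\frac{\epsilon_j}{\beta b_j(y)}+o(1)|\epsilon|. \tag{5.10}$$

*Fourth part: conclusion.* Put $K=k+k_0$ and

$$\theta_j=\frac{aK\epsilon_j}{\beta b_j(y)}.$$

Fix a small $\delta\in(0,1)$, depending only on $\eta$ and the pairs $(b_j,c_j)$. While all $|\theta_j-1|<\delta$, equations (5.9) and (5.10) give

$$\log\frac{\theta_j^+}{\theta_j}=\frac{1-\theta_j+o(1)}K.$$

Choose the parameters, and then $k_0$, so that this $o(1)$ is at most $\delta/2$ in absolute value. For large $k_0$, the inequalities $|\theta_j-1|<\delta$ are then preserved, together with (5.6), as long as $y\in Y$.

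Substituting $\epsilon_j=\theta_j\beta b_j/(aK)$ in (5.9) and using (5.4) proves (5.3) with $\kappa_0=\kappa\beta/a$. Also $p-\pi(y)=O(1/K)$, which gives the estimate for $f$.

Finally, take the table with $y=\bar y$, $\tilde\sigma=0$ and $\theta_j=1$ at index $k=-1$, and apply the reduced schedule once. The resulting table $\hat p$ has total $n$ and support $G^+$. From $\hat p$, the original and reduced schedules agree, and the next table satisfies all our strict inequalities. By Remarks 1 and 2, $\hat p\in\overline{\mathcal M}$, and the same inequalities hold at $p^1$ for every $p^0\in\mathcal M$ close enough to $\hat p$. □

COROLLARY 5.5. *Let $\mathcal C$ be any class of generators, and fix any schedule. The iterates converge for all level sets, all data and all $p^0\in\mathcal M$ if and only if $\mathcal C$ is decomposable. If it is not, there are data for which convergence fails on a nonempty open set of starting tables.*

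*Proof.* Sufficiency is Theorem 3.3. Conversely, apply Theorem 5.4 with $\ell=2$, $\eta=1/100$, $\bar y=(\frac12,0)$ and

$$X(y)=\big(\tfrac14-\|y\|^2\big)y+(-y_2,y_1).$$

On both boundary circles of the annulus $\frac14\le\|y\|\le\frac34$, the radial component of $X$ points into the annulus and exceeds $\eta$ in absolute value. For large $k_0$, (5.3) therefore keeps $y^k$ in the annulus. The polar angle increases at each iteration by an amount between $\kappa_0/(2(k+k_0))$ and $2\kappa_0/(k+k_0)$. So $y^k$ winds around the origin infinitely often and has no limit. □

## 6. Conclusion

For partially classified tables, ECM and SAGE with a fixed schedule are guaranteed to converge exactly in the decomposable models, where the full M-step is already explicit. In every other model, monotone increase of the likelihood is compatible with essentially arbitrary motion along its maximizers. A tolerance of order $k^{-\alpha}$ on the margins, with $\alpha>1$, removes this motion.

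Our divergent examples use general grouped observations. We have not determined whether the same classification holds when the observed sets arise only from missing coordinates.

## 7. Appendix

*Proof of Lemma 4.3.* Solving Lyapunov equations on the stable and unstable subspaces of $J$ gives a quadratic form $B$, positive somewhere, with $\nabla B(v)\cdot Jv\ge\|v\|^2$. For $U$ small and $k$ large, the difference $v^k$ of two orbits in $U$ satisfies

$$B(v^{k+1})\ge B(v^k)+\|v^k\|^2/(2k).$$

If $B(v^k)>0$, all later differences are bounded away from zero. Then $B(v^j)\to\infty$, which is impossible in $U$. So the closed set of points whose orbit stays in $U$ meets each line of direction $v$, where $B(v)>0$, at most once. It is null by Fubini's theorem. □

*Proof of Lemma 5.3.* Let $\mathcal K$ be the closure of the set of sums. It contains $X_{b,c}$ for real coefficients as well. It is a convex cone, because $X_{b,c}$ is linear in $b$. We show by induction on $l$ that it contains all polynomial fields of degree at most $l$.

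Take $c=1+t\,v\cdot y$ and $b=1/t$, and let $t\downarrow0$. Since $\nu<1$, this gives all constant fields.

Suppose the claim holds for $l$. Take the same $c$, and $b=1+v'\cdot y$ with $v'$ small. Then

$$b\,\frac{\nabla c}c=\sum_{i\ge0}(-1)^it^{i+1}(1+v'\cdot y)(v\cdot y)^iv.$$

Subtract from $X_{b,c}$ its terms of degree at most $l$, divide by $(1-\nu)t^{l+1}$, and let $t\downarrow0$. Using both signs of $v'$, we obtain $\pm(v'\cdot y)(v\cdot y)^lv\in\mathcal K$. Powers of linear forms span the homogeneous polynomials of each degree. Hence $y_i\nabla\varphi\in\mathcal K$ for every homogeneous polynomial $\varphi$ of degree $l+1$.

Now let $X$ be a homogeneous field of degree $l+1$, and put $\varphi=X\cdot y$. By Euler's identity,

$$X=\nabla\varphi-\sum_iy_i\nabla X_i=\sum_iy_i\nabla\Big(\frac{\partial_i\varphi}{l+1}-X_i\Big)\in\mathcal K.$$

This completes the induction, and the Weierstrass theorem finishes the proof. □

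## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] E. Akin. *The Geometry of Population Genetics.* Springer, 1979.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.

[5] R. A. Boyles. On the convergence of the EM algorithm. *J. Roy. Statist. Soc. B*, 45:47–50, 1983.

[6] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[7] S. Chrétien and A. O. Hero. Generalized proximal point algorithms. Manuscript.

[8] S. Chrétien and A. O. Hero. On EM algorithms and their proximal generalizations. *ESAIM Probab. Stat.*, 12:308–326, 2008.

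[9] S. Chrétien, A. O. Hero, and H. Perdry. Space alternating penalized Kullback proximal point algorithms for maximizing likelihood with nondifferentiable penalty. *Ann. Inst. Statist. Math.*, 64:791–809, 2012.

[10] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3:146–158, 1975.

[11] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39:1–38, 1977.

[12] J. A. Fessler and A. O. Hero. Space-alternating generalized expectation-maximization algorithm. *IEEE Trans. Signal Process.*, 42:2664–2677, 1994.

[13] S. E. Fienberg and A. Rinaldo. Maximum likelihood estimation in log-linear models. *Ann. Statist.*, 40:996–1023, 2012.

[14] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Ann. Statist.*, 34:1463–1492, 2006.

[15] S. J. Haberman. Log-linear models for frequency tables derived by indirect observation: maximum likelihood equations. *Ann. Statist.*, 2:911–924, 1974.

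[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

[17] S. L. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

[18] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

[19] R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29:243–253, 1975.

[20] X.-L. Meng and D. B. Rubin. Maximum likelihood estimation via the ECM algorithm: a general framework. *Biometrika*, 80:267–278, 1993.

[21] X.-L. Meng and D. van Dyk. The EM algorithm: an old folk-song sung to a fast new tune. *J. Roy. Statist. Soc. B*, 59:511–567, 1997.

[22] D. Noll. Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

[23] I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. arXiv:1906.07772, 2019.

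[24] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.*, 4:193–201, 1973.

[25] J. L. Schafer. *Analysis of Incomplete Multivariate Data.* Chapman and Hall, 1997.

[26] S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 3:5–7, 1976.

[27] F. Vaida. Parameter convergence for EM and MM algorithms. *Statist. Sinica*, 15:831–840, 2005.

[28] Y. Vardi, L. A. Shepp, and L. Kaufman. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–37, 1985.

[29] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 11:95–103, 1983.
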